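# Knowledge vs. Experience in Closed Loop: The Exact Asymptotic Price of Following Observed Waits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impatient requests choose among $K$ parallel queues by following an information feed. The knowledge feed reports queue length divided by service rate. An experience feed reports how long the requests now present have been there, for example their largest or mean age. We determine the heavy-traffic behavior when every request follows the feed, for unequal rates and any service law with an exponential moment. Under experience, the backlog shares become uniform on the simplex and independent of the recommended queue. Experience then loses strictly more requests than routing without state information. For identical exponential servers at critical load, the reneging probabilities under knowledge, blind routing and experience are asymptotically in the ratio $1:K:(2K-1)$. Without impatience the total backlog has an explicit Gamma limit, which also gives the stationary heavy-traffic limit of the Persistent-Idle policy. The proofs rest on an averaging principle for a chaotic flow.

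## I. Introduction

Joining the shortest queue makes parallel servers act as one pooled server in heavy traffic [2]. Observed waiting times are an attractive substitute for queue lengths, because they require no knowledge of service rates. In a single queue they are asymptotically accurate predictors [3], and they can remain so when customers react to them [4]. With several queues, delay-history information causes oscillations in simulations and hospital data [5], and so does information with a prescribed lag [6], [7]. Heavy-traffic limits are known for estimators that compensate for such a lag [8]. The lag of an observed wait is harder to treat, since it is itself determined by the backlog.

### A. Motivation

Kiggundu, Han and Schotten [1] ask whether knowledge and experience are asymptotically interchangeable for impatient edge tenants. They let the backlog grow at fixed patience. Reneging then becomes certain and jockeying useless, for every feed whose error is sublinear in the backlog.

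Two questions remain. What happens when backlog and patience are comparable, so that decisions matter? And does a feed keep its sublinear error once all tenants act on it?

We answer both, taking experience to mean the elapsed times of requests in the system. This differs from the actor–critic of [1], which observes queue lengths and rates.

### B. Contribution of this Paper

- **Exact limit under experience.** All experience feeds produce the Persistent-Idle policy of Atar et al. [9], [10], who proved its stability. We obtain its stationary heavy-traffic law, which to our knowledge was unknown.
- **Price of experience.** We compute the reneging constants of knowledge, blind routing and experience. They are always strictly increasing in that order.
- **Estimator robustness.** The queue-length estimator keeps a sublinear error in closed loop. No experience feed does.
- **Averaging without state space collapse.** We show that queueing noise selects the uniform invariant measure of the fluid dynamics, from every initial state.

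The fluid dynamics are the switched arrival system of Chase, Serrano and Ramadge [11], which is chaotic for $K\ge3$. Its invariant measure and Markov coding are due to [11] for $K=3$ and to Schürmann and Hoffmann [12] in general. Our itinerary count follows the volume-lemma approach to random perturbations [13]. A Bessel-type drift caused by switching losses appears for polling systems in [14]. The new work is to establish averaging for the queue itself, including states with several nearly empty servers and states with reneging.

Section II states the model and results, Section III evaluates them, and Section IV concludes. Proofs are in the Appendix.

## II. System Modeling

### A. Setup and Assumptions

There are $K\ge2$ first-come-first-served queues with speeds $\mu_i>0$, where $\sum_i\mu_i=1$. Put $\mu_*=\min_i\mu_i$. Requests arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$, with
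$$\mathbb ES=1,\qquad \mathbb ES^2=\sigma^2,\qquad \mathbb Ee^{aS}<\infty\ \text{ for some }a>0.$$

Each arrival joins the queue with the smallest report and does not switch afterwards. Ties are broken by a fixed, possibly random, rule depending only on the set of tied queues. A request reneges if its service has not begun within time $T$ of entry. Its fate is determined on arrival, and we call it *lost* or *admitted* from then on. A lost request stays in its queue until its patience expires.

Let $W_i$ be the remaining admitted work at queue $i$, and let $V_i=W_i/\mu_i$ be the wait it offers. Write
$$Z=\sum_iW_i,\qquad U=W/Z\in\Delta,$$
where $\Delta$ is the probability simplex and $U$ is arbitrary if $Z=0$. Let $J$ be the queue joined by the latest arrival, and $V$ the wait offered by the queue a new arrival would join. The steady-state reneging probability is $p=\Pr(V>T)$.

*Blind routing* chooses queue $i$ independently with probability $\mu_i$.

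### B. Model of the Knowledge

As in [1], queue $i$ reports $Q_i/\mu_i$. Here $Q_i$ counts all requests present, including those that will renege.

### C. Model of the Experience

The *age* of a request is the time since its arrival. An *experience feed* reports zero for an empty queue. Otherwise it reports any number between the smallest and largest ages in that queue, including the request in service. Examples are the head-of-line age, the mean age, a quantile, and an average with learned nonnegative weights.

**Proposition II.1 (All experience feeds agree).** Start empty. Under any experience feed, an arrival joins an idle server if there is one, and otherwise joins queue $J$.

This is the Persistent-Idle rule, and it makes $(W,J)$ a Markov process.

*Proof 1: See Appendix.*

Let $\Phi_j$ be the positive root of $\mu_j\Phi=1-\mathbb Ee^{-\Phi S}$, and define
$$\kappa=(K-1)\sum_j\frac{\mu_j(1-\mu_j)}{\Phi_j},\qquad \alpha=1+\frac{2\kappa}{\sigma^2}.\tag{1}$$
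For exponential sizes, $\alpha=1+(K-1)\sum_j\mu_j^2$. Let $\nu$ be the law under which $U$ is uniform on $\Delta$ and, independently, $J=j$ with probability $\mu_j$.

**Theorem II.2 (Backlog under experience).** Let $T=\infty$ and $\lambda\uparrow1$. In steady state,
$$\big((1-\lambda)Z,\ (U,J)\big)\ \Rightarrow\ \mathrm{Gamma}\big(\text{shape }\alpha,\ \text{rate }2/\sigma^2\big)\otimes\nu,$$
and $(1-\lambda)\mathbb EV\to\alpha\sigma^2/2$. Moreover,
$$1<\alpha<K,\qquad \alpha\le1+2(K-1)\sum_j\mu_j^2.$$

Under $\nu$, the recommended queue offers the shortest wait with probability $\sum_j\mu_j^2$, exactly as a blind choice does. The errors of an experience feed therefore cannot be $o(Z)$ in probability.

*Proof 2: See Appendix.*

For fixed $\beta\in\mathbb R$, put
$$R(\alpha,a)=\frac{\sigma^2}{2}\left[\int_0^a(x/a)^{\alpha-1}e^{2\beta(a-x)/\sigma^2}\,dx\right]^{-1}.\tag{2}$$
The case $\alpha=1$ is the classical overflow rate of Brownian motion reflected in $[0,a]$ [15].

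**Theorem II.3 (The price of experience).** Let $\lambda=1-\beta/T$ and $T\to\infty$.

1. The reneging probabilities satisfy
$$Tp_{\rm know}\to R(1,1),\qquad Tp_{\rm blind}\to\sum_i\mu_iR(1,\mu_i),\qquad Tp_{\rm exp}\to R(\alpha,\mu_*).$$
These limits are strictly increasing from left to right. At $\beta=0$ their ratio is $1:K:\alpha/\mu_*$.
2. Condition on an arrival being lost. Under knowledge, $V_i/T\to1$ in probability for every $i$. Under experience, the request has joined a slowest server with probability tending to one, and $V_i/T\to0$ in probability at every other queue.

Thus, under experience, almost every reneging request could have been served by jockeying on arrival to any other queue.

*Proof 3: See Appendix.*

## III. Numerical Results

The table evaluates (1) and (2) for exponential sizes and $\beta=0$. The entries are exact limits, not simulation output.

| Speeds | $\alpha$ | $Tp_{\rm know}$ | $Tp_{\rm blind}$ | $Tp_{\rm exp}$ |
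|---|---|---|---|---|
| $(1/2,1/2)$ | $3/2$ | 1 | 2 | 3 |
| $(0.9,0.1)$ | $1.82$ | 1 | 2 | 18.2 |
| $(1/2,1/3,1/6)$ | $16/9$ | 1 | 3 | $32/3$ |
| Ten equal speeds | $1.9$ | 1 | 10 | 19 |

The price $\alpha/\mu_*$ has two sources. Each change of recommendation wastes a little capacity, which adds a drift $\kappa/Z$ to the backlog and produces $\alpha$. In addition, the oscillation repeatedly places nearly all work at the slowest server. Reneging therefore begins at total backlog $\mu_*T$ instead of $T$.

Mean delay ranks the policies differently. Without impatience, blind routing has $K$ times the mean wait of a pooled server, by the Pollaczek–Khinchine formula. Experience has the smaller limiting factor $\alpha$. For identical servers this is below 3, whatever $K$ and the size law.

## IV. Conclusion and Outlook

Knowledge and experience have different limits once patience is comparable to backlog and tenants act on the feed. Sublinear error must be checked in closed loop, since accuracy on traffic that ignores a predictor does not imply it. Our results do not cover random patience, populations that actually jockey, or feeds built from departed requests. Rates of convergence also remain open.

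## Appendix

Constants $c,C>0$ may change from line to line, and we assume $|\lambda-1|\le\mu_*/2$. An event is *negligible* at scale $z$ if its probability is $O(e^{-z^c})$.

Let $A(t)$ be the work arriving in $[0,t]$. Define the unused capacity and its integral, the *idleness*, by
$$\iota=\sum_i\mu_i\mathbf 1\{W_i=0\},\qquad I(t)=\int_0^t\iota\,du.$$
Then
$$Z(t)=Z(0)+A(t)-t+I(t)-(\text{work lost in }[0,t]).\tag{3}$$
Routing is by experience unless stated otherwise.

### A. Proof of Proposition II.1

We claim that every request in queue $J$ is younger than every request elsewhere. Departures preserve this property.

If some queue is empty, an arrival joins an empty queue, since only empty queues report zero. It is then the youngest request and is alone there. If no queue is empty, the property makes the report of $J$ strictly smallest, so the arrival joins $J$. In both cases the property persists.

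Finally, a lost request leaves before the work ahead of it is finished. Hence a queue is empty exactly when $W_i=0$. ∎

### B. Idleness and Switching

**Lemma 1.** For $2\le s\le T/2$ and every initial state,
$$\mathbb E\int_0^s\iota\,\mathbf 1\{Z\ge s\}\,dt\le C\log^Ks.$$

*Proof.* Start with an idle server and a horizon $s'\le s$. Call server $i$ *active* if $V_i(0)\le s'$. Inactive servers neither idle nor receive requests within the horizon. Let $a_r$ be the supremum of $\mathbb EI(s')$ over such horizons and states with at most $r$ active servers, and set $a_0=0$.

For $r<K$, the active servers have total speed at most $1-\mu_*\le\lambda-\mu_*/2$. Outside an event of probability $Ce^{-cu}$,
$$A(v)-(1-\mu_*)v\ge\mu_*v/4\qquad\text{for all }v\ge u.$$
Then at each $v\in[u,s']$ some active server has $V_i(v)\ge\mu_*u/4$. This follows from work conservation if nothing has been lost. Otherwise, the server at which a loss occurred has $V_i(v)\ge T-s\ge s$.

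Cover $[1,s']$ by $C\log s$ intervals $[u,u+\mu_*u/8]$, truncated at $s'$. In each, restart at the first time a server is idle. Except with probability $Ce^{-cu}$, at most $r-1$ servers are active for the rest of that interval. Hence $a_r\le C(1+a_{r-1})\log s$.

At the first time with $\iota>0$ and $Z\ge s$, some $V_i$ exceeds $s$. The expectation in the lemma is therefore at most $a_{K-1}$. ∎

**Steady states.** For $T=\infty$ and $\lambda<1$, Lemma 1 and (3) give $Z$ a uniformly negative drift over a large fixed time $s$ whenever $Z\ge2s$. The increments are bounded in absolute value by $s+A(s)$. Negative drift with exponentially integrable increments gives exponential moments for $Z$ and for its return times [16]. Since a long arrival gap empties the system, it is positive recurrent and regenerative.

For $T<\infty$, regeneration holds under each of the three routing rules. The event $W_i>\mu_iT+y$ requires a request that arrived some time $u$ ago with size above $y+\mu_iu$. Thus, in steady state,
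$$\Pr(W_i>\mu_iT+y)\le Ce^{-cy}.\tag{4}$$

**Steps.** Let $\tau_0\le Z(0)/\mu_*$ be the first time a server is idle. Define step $k$, from $\tau_k$ to $\tau_{k+1}$, as follows.

- If exactly one server $j_k$ is idle at $\tau_k$, the step is *simple*. It ends when another server becomes idle. Its length $t_k=\min_{i\ne j_k}V_i(\tau_k)$ is known at its start, and all its arrivals join $j_k$.
- If several servers are idle, the step is *tied* and ends just after the next arrival. Let $j_k$ be any one of these servers.

Two consecutive complete steps contain an arrival. So the number of steps begun by a given time is at most two plus twice the number of arrivals.

When $T=\infty$, the work at server $j=j_k$ during a simple step is a copy of
$$Y_j(t)=B_j(t)-\inf_{u\le t}B_j(u),\qquad B_j(t)=A(t)-\mu_jt.$$
The idleness in the step is $-\inf_{u\le t_k}B_j(u)$.

Let $\Phi_j(\lambda)>0$ solve $\mu_j\Phi=\lambda(1-\mathbb Ee^{-\Phi S})$. The process $B_j$ has positive drift and no negative jumps. Optional stopping of $e^{-\Phi_j(\lambda)B_j}$ shows that $-\inf_{u\ge0}B_j(u)$ is exponential with rate $\Phi_j(\lambda)$. Consequently, the idleness in any step has uniformly exponential conditional tails. In a simple step its mean tends to $1/\Phi_j$ as $t_k\to\infty$ and $\lambda\to1$.

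Given $L\ge1$, call a step *regular* if it is simple and $t_k\ge L$.

**Lemma 2 (Irregular steps are rare).** Let $T=\infty$. For all $L$ and $\varepsilon>0$ there are $z_1,m_1$ with the following property. From any state, and for $m\ge m_1$, the expected number of irregular steps $k<m$ with $Z(\tau_k)>z_1$ is at most $\varepsilon m$.

*Proof.* Let $\mathcal S(\ell,\ell')$ be the set of states in which at least two $V_i$ are at most $\ell$, at least one exceeds $\ell'$, and none lies in $(\ell,\ell']$. Start a step in this set at time zero, and put $\mathcal A=\{i:V_i(0)\le\ell\}$.

Since $|\mathcal A|\ge2$, a simple step $k$ lasts at most
$$\max_{i\in\mathcal A}V_i(\tau_k)\le\ell+A(\tau_k)/\mu_*.$$
For fixed $\ell$ and $r$, it follows that $\tau_r$ and $A(\tau_r)$ are tight, uniformly in the state, $\ell'$ and $\lambda$. Choose $\ell'$ so large that, with probability at least $1-1/r$, we have $\tau_r\le\ell'$ and no wait in $\mathcal A$ exceeds $\ell'$ by time $\tau_r$.

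On this event all arrivals before $\tau_r$ join $\mathcal A$. A visit to $\mathcal S(\ell,\ell')$ at a time $u\le\tau_r$ then requires $A(u)-(1-\mu_*)u\le\ell$. The expected number of arrivals before the last such $u$ is bounded in terms of $\ell$. So the expected number of the first $r$ steps that start in the set is at most $C(\ell)+1$.

Take $r\ge(C(\ell)+1)/\varepsilon$. Cover all visits by disjoint groups of $r$ steps, each beginning at a visit. The expected number of visits in $m$ steps is then at most $\varepsilon(m+r)$.

Starting with $\ell_0=L$, choose $\ell_1<\dots<\ell_K=z_1$ successively in this way. At an irregular step with $Z>z_1$, two waits are at most $L$ and one exceeds $z_1$. One of the $K$ intervals $(\ell_q,\ell_{q+1}]$ contains no wait, so the state lies in $\mathcal S(\ell_q,\ell_{q+1})$. Sum over $q$ and rescale $\varepsilon$. ∎

Put $w_j=\mu_j/(1-\mu_j)$. For a mesh $h\ge1$ and integers $a,b\ge0$, let
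$$q_j(a,b)=\sup\Big\{\Pr\big(Y_j(t)/\mu_j\in[u,u+h)\big):\ t\ge L,\ |t-ah|\le h,\ |u-bh|\le h\Big\},$$
with $\sup\emptyset=0$.

**Lemma 3 (Local bounds).** We have $\Pr(Y_j(t)\in[y,y+1))\le Ct^{-1/2}$. For every $\varepsilon>0$ there are $h,L$ such that, for all $\lambda$ near 1,
$$\sum_aq_j(a,b)\le(1+\varepsilon)w_j\qquad\text{for all }j,b.$$

*Proof.* We use the local limit theorems of Gnedenko and Stone [17] in the following form. Consider a sum of $n$ nondegenerate i.i.d. variables of finite variance, and fix $\ell$. Uniformly in $y$, the probability of $[y,y+\ell)$ is at most $\ell+\ell_0$ times the matching normal density at $y$, plus $o(n^{-1/2})$. Here $\ell_0$ is the lattice span, or zero in the nonlattice case.

Write $v=\lambda-\mu_j$, and let $\mathsf n_t$ be the centered normal density of variance $\lambda\sigma^2t$. Since $\lambda$ only changes the time scale of $A$, we have, uniformly in $y$ and $\lambda$,
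$$\Pr\big(B_j(t)\in[y,y+\ell)\big)\le(\ell+\ell_0)\,\mathsf n_t(y-vt)+o(t^{-1/2}).\tag{5}$$
For $t\ge1$ we also have
$$\Pr\big(B_j(t)\in[y,y+\ell)\big)\le\frac{C_\ell\sqrt t}{t+(y-vt)^2}.\tag{6}$$
To see this, split $[0,t]$ into halves. One increment must deviate from its mean by at least $(|y-vt|-\ell)/2$. Apply Chebyshev's inequality to it and (5) to the other.

Let $s=t^{1/4}$. Outside probability $Ce^{-cs}$, we have $Y_j(s)\le3s$ and $B_j>0$ on $[s,\infty)$. Then $Y_j(t)=Y_j(s)+B_j(t)-B_j(s)$. Conditioning at time $s$ shows that (5) and (6) hold for $Y_j$, with an added term $Ce^{-ct^{1/4}}$. This proves the first assertion.

For the second, take $\ell=\mu_jh$ and $y=\mu_jbh$. The added terms have arbitrarily small sum when $L$ is large. As $b\to\infty$, (5) bounds the terms with $|y-vah|\le M\sqrt y$ by a Gaussian Riemann sum, whose limit is at most
$$\frac{\mu_jh+\ell_0}{vh}.$$
By (6), the remaining terms total $O(1/M)+o(1)$. Choose $h$ large, $\lambda$ near 1, and then $M$ large. This proves the bound for all $b$ above some $b_0$. For $b\le b_0$, (6) bounds the sum by $O(L^{-1/2})$, so it suffices to enlarge $L$. ∎

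### C. The Averaging Principle

In the fluid system, while server $j$ receives the arrivals, the state moves with velocity $e_j-\mu$. From $x$ it does so for time $t(x,j)=\min_{i\ne j}x_i/\mu_i$.

Let $(\omega_k)$ be the stationary Markov chain with transition probabilities and invariant law
$$P_{ji}=\frac{\mu_i}{1-\mu_j}\quad(i\ne j),\qquad \varpi_j=\frac{\mu_j(1-\mu_j)}{\chi},\qquad \chi=1-\sum_i\mu_i^2.$$
Call a word *admissible* if neighboring letters differ. Let $M_j$ be the column-stochastic matrix with $M_je_j=\sum_{i\ne j}P_{ji}e_i$ and $M_je_i=e_i$ for $i\ne j$.

For continuous $f,G$ on $\Delta\times\{1,\dots,K\}$, define
$$\overline G=\sum_j\varpi_j\,\mathbb EG(U^j,j),\qquad G_f(u,j)=\int_0^{t(u,j)}f\big(u+s(e_j-\mu),j\big)\,ds,$$
where $U^j$ is uniform on the face $\{u_j=0\}$. The next lemma restates the invariant measure of [11], [12] in the form we need.

**Lemma 4.**

(a) As $r\to\infty$, the expected maximum and expected minimum of $G(\cdot,\omega_1)$ on $M_{\omega_1}\cdots M_{\omega_r}\Delta$ both tend to $\overline G$.

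(b) We have $\overline{G_f}=\bar t\,\nu(f)$, where $\bar t=1/((K-1)\chi)$.

*Proof.* Let $x_j=0$, and let the other coordinates of $x$ be independent unit exponentials. The minimum $t=t(x,j)$ is attained at $i$ with probability $P_{ji}$. Given $i$, memorylessness shows that $x'=x+t(e_j-\mu)$ has independent unit exponential coordinates off $i$. Also $x=M_jx'$.

With $j$ drawn from $\varpi$, the sequence of receiving servers is therefore $(\omega_k)$. The normalized initial point is uniform on its face and lies in every $M_{\omega_1}\cdots M_{\omega_r}\Delta$.

No $M_j$ increases $\ell^1$ distances. Every entry in the first row of $M_K\cdots M_2$ is at least $\mu_1$, so this product contracts distances in $\Delta$ by the factor $1-\mu_1$. The word $(K,\dots,2)$ recurs almost surely. The diameters thus tend to zero, which proves (a).

For (b), extend $f$ to be homogeneous of degree zero. Memorylessness gives
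$$\mathbb E\int_0^{t}f(x+s(e_j-\mu),j)\,ds=\int_0^\infty e^{-(1-\mu_j)s}\,\mathbb Ef\big(x+(1-\mu_j)se_j,j\big)\,ds=\frac{\mathbb Ef(U,j)}{1-\mu_j},$$
with $U$ uniform on $\Delta$. The total of $x$ has mean $K-1$ and is independent of its direction. So the left side equals $(K-1)\mathbb EG_f(U^j,j)$. Average over $\varpi$. ∎

**Lemma 5 (Averaging).** Let $T=\infty$, $z\to\infty$, $\lambda-1=O(z^{-1/3})$ and $H\sim z\log^2z$. For continuous $f$, uniformly over initial states with $Z(0)=z$,
$$\frac1H\int_0^Hf(U,J)\,dt\to\nu(f),\qquad \frac1H\int_0^HZ\iota\,dt\to\kappa\qquad\text{in }L^1.$$
Outside a negligible event, $\sup_{t\le H}|Z(t)-z|\le2z^{3/4}$.

*Proof.* First consider $m\sim a\log^2z$ steps, with $a>0$ fixed. Let $\mathcal G$ be the event that
$$I(\tau_m)\le z^{3/4}\quad\text{and}\quad\sup_{u\le z\log^3z}|A(u)-u|\le z^{3/4}.$$
Its complement is negligible. On $\mathcal G$, induction using (3) shows that each step lasts at most $2z/\mu_*$ and that $|Z-z|\le2z^{3/4}$ up to $\tau_m$. By Lemma 2, for every fixed $L$ the fraction of irregular steps tends to zero in probability.

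**Probability of an itinerary.** Label step $k$ by $o_k=j_k$ if it is regular, and by $o_k=*$ otherwise. Record on a grid the times at which the servers would run out of work:
$$D_i(k)=\big\lfloor(\tau_k+V_i(\tau_k))/h\big\rfloor.$$
A regular step with label $j$ changes only coordinate $j$. Its conditional probability of taking $D$ to $D'$ is at most
$$\Gamma_j(D,D')=\mathbf 1\{D_i=D_i'\text{ for all }i\ne j\}\;q_j(d-D_j,\ D_j'-d),\qquad d=\min_{i\ne j}D_i',$$
where $q_j$ is zero at negative arguments. Lemma 3 gives $\sum_D\Gamma_j(D,D')\le(1+\varepsilon)w_j$ for every $D'$.

In an irregular step the change in $D$ has exponential tails. We may use a bound $\Gamma_*(D,D')=Ce^{-c|D-D'|}$, whose sum over $D$ is at most some $C_1=C_1(h,L)$.

Multiply these bounds along a path, and sum over $D(0),D(1),\dots,D(m-1)$ in that order. On $\mathcal G$ there are at most $z^{2K}$ values of $D(m)$. For a label sequence whose irregular positions form the set $F$, we obtain
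$$\Pr(\text{labels }o_0,\dots,o_{m-1};\ \mathcal G)\le z^{2K}(1+\varepsilon)^mC_1^{|F|}\prod_{k\notin F}w_{o_k}.\tag{7}$$

**The itinerary is typical.** Each run of regular labels is admissible. For an admissible word, the product of the weights $w_j$ is at most $C$ times its probability under $(\omega_k)$, because the two differ only by endpoint factors.

Let $\psi$ be a function of admissible words of length $r$, with stationary mean zero. These words form a finite irreducible chain. By its Poisson equation, a sum of consecutive values of $\psi$ is a martingale with bounded increments plus a bounded term. For a word of length $l$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\gamma\sum\psi\Big)\le Ce^{C\gamma^2l}\qquad(0<\gamma\le1).$$

Let $\Sigma$ be the sum of $\psi$ over all windows of $r$ consecutive regular steps among the first $m$. Apply the last bound to each of the at most $|F|+1$ runs in (7). For $\eta>0$,
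$$\Pr(\Sigma>\eta m,\ |F|\le\delta m,\ \mathcal G)\le Cz^{2K}e^{(-\gamma\eta+C\gamma^2+\varepsilon)m}\sum_{l\le\delta m}\binom ml(CC_1)^l.$$
Choose $\gamma$ small, then $\varepsilon$ small, which fixes $h,L,C_1$, and then $\delta$ small. Since $\log z=o(m)$, the right side tends to zero. The same argument applies to $-\psi$.

As irregular steps are rare, each word of length $r$ therefore occurs in $(j_k)_{k<m}$ with its frequency under $(\omega_k)$, up to an error tending to zero in probability.

**From itinerary to state.** During a simple step,
$$W(t)=W(\tau_k)+(t-\tau_k)(e_{j_k}-\mu)+\big(Z(t)-Z(\tau_k)\big)e_{j_k}.\tag{8}$$
On $\mathcal G$ this gives $\|W(\tau_k)-M_{j_k}W(\tau_{k+1})\|_1\le4z^{3/4}$. If $r$ regular steps start at step $k$, then $U(\tau_k)$ lies within $o(1)$ of $M_{j_k}\cdots M_{j_{k+r-1}}\Delta$. Letting $z\to\infty$ and then $r\to\infty$, Lemma 4(a) yields
$$\frac1m\sum_{k<m}G(U(\tau_k),j_k)\to\overline G\quad\text{in probability}.\tag{9}$$

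On $\mathcal G$, the integral of $f(U,J)$ over step $k$ is $zG_f(U(\tau_k),j_k)+o(z)$, uniformly in $k$. For a simple step this follows from (8), since $J=j_k$ whenever that server is busy and its idle time is $O(z^{3/4})$. A tied step lasts $O(z^{3/4})$ and has $G_f=0$.

Apply (9) to $G_f$ and to $G(u,j)=1/\Phi_j$. For idleness, also use the conditional means found in Appendix B and the martingale law of large numbers. In probability,
$$\frac1{mz}\int_0^{\tau_m}f\,dt\to\bar t\,\nu(f),\qquad \frac{\tau_m}{mz}\to\bar t,\qquad \frac{I(\tau_m)}m\to\sum_j\frac{\varpi_j}{\Phi_j}=\bar t\kappa.\tag{10}$$
Taking $a$ just below and just above $1/\bar t$ proves both limits of the lemma in probability.

**Uniform integrability.** Let $\zeta$ be the first time that $I(u)$ or $|A(u)-u|$ exceeds $z^{3/4}$, and take $a=2/\bar t$. By (10), a group of $m$ steps begun before $\zeta$ lasts longer than $H$ with conditional probability at least $1/2$. The number of steps begun before $\zeta\wedge H$ is thus dominated by $m$ times a geometric variable.

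Hence $I(\zeta\wedge H)/\log^2z$ has uniformly exponential tails, and $\{\zeta\le H\}$ is negligible. On that event use $Z\iota\le z+A(H)$. This proves the $L^1$ convergence and the bound on $Z$. ∎

### D. Passage to Steady State

We treat two regimes with $\lambda=1-\beta/n$ and $n\to\infty$. In the first, $T=\infty$ and $\beta=1$. In the second, $T=n$. Put $X=Z/n$.

Let $\varphi(0)=0$, with $\varphi'$ and $\varphi''$ bounded. In steady state the mean drift of $n^2\int_0^{Z/n}\varphi$ is zero. Under any of the routing rules, Taylor expansion gives
$$\lambda n\,\mathbb E[\varphi(X);V>T]=\mathbb E\Big[\tfrac{\lambda\sigma^2}2\varphi'(X)\mathbf 1\{V\le T\}-\beta\varphi(X)+n\iota\varphi(X)\Big]+O(1/n).\tag{11}$$

Note that $V>T$ implies $X>\mu_*$. Choose $\varphi$ supported in $[0,\mu_*/2]$, with $0\le\varphi\le2\varepsilon$, $\varphi'=1$ on $[0,\varepsilon]$, and $\varphi'\ge-C\varepsilon$. Then (11) gives
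$$\limsup_n\Pr(X\le\varepsilon)\le C\varepsilon.\tag{12}$$

**Lemma 6.** Under experience, in both regimes, let $f$ be continuous and let $g(x)$ and $xg'(x)$ be bounded. Then
$$\mathbb E[g(X)(Z\iota-\kappa)]\quad\text{and}\quad\mathbb E[g(X)(f(U,J)-\nu(f))]$$
are both $o(1)(1+\mathbb EX)$.

*Proof.* **Preliminary bounds.** Suppose $T=n$. Lemma 1 and stationarity give $\mathbb E[\iota;Z\ge s]\le Cs^{-1}\log^Kn$ for $2\le s\le n/2$. Summing over dyadic $s$ and using (4) gives $\mathbb E[Z\iota]\le C\log^{K+1}n$. Then (11) with $\varphi(x)=x$ yields
$$p\le Cn^{-1}\log^{K+1}n.\tag{13}$$

Put $z^+=2n$ if $T=n$, and $z^+=n^3$ if $T=\infty$. We claim that
$$\mathbb E[1+Z\iota;\ Z\ge z^+-1]=o(1)(1+\mathbb EX).\tag{14}$$
For $T=n$ this follows from (4). For $T=\infty$, the term 1 is handled by Markov's inequality. For the other term, average over $[0,s]$ with $s=n^2$. Outside the negligible event $A(s)>n^3/4$, reaching $z^+-1$ forces $Z\le2Z(0)$ throughout $[0,s]$. Lemma 1 then gives the bound $Cn^{-2}(\log^Kn)\,\mathbb EZ+o(1)$, as required.

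**Blocks.** Divide time into consecutive blocks. A block starting at $Z=z$ has length $H=z\log^2z$ if $z_0\le z\le z^+$, and length 1 otherwise. For fixed $n$ the lengths are bounded. A stationary mean is therefore the long-run expected sum of block integrals per unit time. Both integrands in the lemma are bounded in absolute value by $C(1+Z\iota)$.

Blocks starting above $z^+$ are covered by (14). A block starting below $z_0$ stays there with probability at least $e^{-\lambda}$. Such blocks have rate at most $e^\lambda\Pr(Z\le z_0)$, which tends to zero by (12). Each contributes at most $Cz_0$ in mean.

In the other blocks $\lambda-1=O(z^{-1/3})$. Also $g(X)$ varies by $O(z^{-1/4})$ while $|Z-z|\le2z^{3/4}$. If $T=\infty$, Lemma 5 bounds the expected absolute block integral by $\varepsilon H$ once $z_0$ is large. The same holds if $T=n$ and $z\le\mu_*n/2$, because a loss in such a block is negligible.

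**Blocks that may contain losses.** It remains to treat $T=n$ and $\mu_*n/2<z\le2n$. Condition on the initial state of the block. Let $N$ be its number of lost requests, so that its expected lost work is $\mathbb EN$. Put $u=n^{1/4}$. Call the block *bad* if more than $u$ work is lost before $\tau_0$, or if any request is lost after $\tau_0$. We claim that
$$\Pr(\text{bad})\le Cn^{-1/4}(\log^2n+\mathbb EN).\tag{15}$$

Markov's inequality handles the period before $\tau_0$, and tied steps have no losses. Consider a simple step at server $j$, with length $t$ truncated at the end of the block. A loss requires that the first passage time $\zeta$ of $Y_j$ above $\mu_jT$ be at most $t$. There are three cases.

- *The step has $t<\mu_*n/4$.* Passage is then negligible, and the expected number of steps is $O(H)$.
- *The step is longer and $t-u<\zeta\le t$.* Outside a negligible event, $|Y_j(t)-\mu_jT|\le3u$. By Lemma 3 this has probability at most $Cn^{-1/4}$. The block contains at most $C\log^2n$ steps this long.
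- *We have $\zeta\le t-u$.* In the next $u$ time units, work of mean $\lambda u$ arrives at $j$, and at most $\mu_ju$ is served. Meanwhile $W_j$ rises by at most the largest arriving size, whose mean is $O(\log n)$. The conditional mean loss is thus at least $cu$. Summed over steps, the probability of this case is at most $C\,\mathbb EN/u$.

This proves (15).

If the block is not bad, then $Z(\tau_0)\sim z$ outside a negligible event. From $\tau_0=O(z)$ onwards the block agrees with a copy having $T=\infty$. Lemma 5 bounds this contribution by $o(H)$.

On any such block, outside a negligible event, $\mu_*n/4\le Z\le4n$. For the lower bound, apply (3) from the latest loss, when $Z>\mu_*n$, or from the start if there was none. For the upper bound, $W_i$ cannot exceed both $W_i(0)$ and $\mu_iT$ plus the largest arriving size.

By Lemma 1, $\tilde I=\int_0^H\iota\mathbf 1\{Z\ge\mu_*n/4\}\,dt$ has mean at most $C\log^{K+2}n$ from every state. The Markov property then gives $\mathbb E\tilde I^2\le C\log^{2K+4}n$. Splitting at $\tilde I=n^{1/8}$ and using (15),
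$$\mathbb E\Big[\int_0^H(1+Z\iota)\,dt;\ \text{bad}\Big]\le CHn^{1/8}\Pr(\text{bad})+o(H)\le o(H)+Cn^{7/8}(\log^2n)\,\mathbb EN.$$
Losses occur at rate $\lambda p$. By (13), these terms sum to $o(1)$ per unit time. Finally let $\varepsilon\to0$. ∎

### E. Proof of Theorem II.2

Take $\varphi(x)=x$ in (11) and $g=1$ in Lemma 6. Since $\mathbb EX$ is finite for each $n$,
$$\mathbb EX\to\sigma^2/2+\kappa=\alpha\sigma^2/2.$$
Thus $X$ is tight. By Lemma 6, every limit law of $(X,(U,J))$ has the form $\pi\otimes\nu$. By (12), $\pi(\{0\})=0$.

For smooth $\varphi$ with compact support in $(0,\infty)$, use $g(x)=\varphi(x)/x$ to pass to the limit in (11):
$$\int\Big[\frac{\sigma^2}2\varphi'(x)+\Big(\frac\kappa x-1\Big)\varphi(x)\Big]\pi(dx)=0.$$
This first-order distributional equation forces a density proportional to $x^{\alpha-1}e^{-2x/\sigma^2}$.

The mean of this law equals $\lim\mathbb EX$, so $X$ is uniformly integrable. We have $V\le Z/\mu_*$. Also $V=ZU_J/\mu_J$ when no server is idle, an event whose probability tends to one. Since $\mathbb E_\nu[U_J/\mu_J]=1$, the limit of the mean wait follows.

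For the bounds on $\alpha$, start from $\mu_j=\mathbb E[1-e^{-\Phi_jS}]/\Phi_j$. The inequality $1-e^{-y}>y-y^2/2$ gives $2(1-\mu_j)<\sigma^2\Phi_j$, and hence $\alpha<K$. The inequality $1-e^{-y}\ge y/(1+y)$, together with Jensen's inequality under the size-biased law, gives $\mu_j\ge1/(1+\sigma^2\Phi_j)$. Thus $(1-\mu_j)/(\sigma^2\Phi_j)\le\mu_j$, which gives the last bound. ∎

### F. Proof of Theorem II.3

Here $n=T$. By (4), we may pass to a subsequence along which $X\Rightarrow\pi$. By (12), $\pi(\{0\})=0$. Define the measures
$$\Lambda_n(\cdot)=\lambda n\Pr(X\in\cdot,\ V>T).$$

**Experience.** By Lemma 6, $(X,(U,J))\Rightarrow\pi\otimes\nu$. The open set
$$\{U_i>0\text{ for all }i,\ XU_J>\mu_J\}$$
has probability at most $p$, which tends to zero by (13). It is therefore null in the limit. Since $\nu$ has full support, $\pi$ is supported on $(0,a]$ with $a=\mu_*$.

For smooth $\varphi$ that vanish near zero and are eventually constant, (11) and Lemma 6 give
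$$\Lambda_n(\varphi)\to\int\Big[\frac{\sigma^2}2\varphi'(x)+\Big(\frac\kappa x-\beta\Big)\varphi(x)\Big]\pi(dx).\tag{16}$$
The left side tends to zero when $\varphi$ is supported in $(0,a)$. The right side is zero when $\varphi$ vanishes on a neighborhood of $[0,a]$. Hence $\Lambda_n\Rightarrow R\delta_a$ for some finite $R$, with convergence of total masses. As distributions on $(0,\infty)$,
$$-\frac{\sigma^2}2\pi'+\Big(\frac\kappa x-\beta\Big)\pi=R\delta_a.\tag{17}$$

In particular $\pi'$ is locally a finite measure, so $\pi$ has a density and no atom at $a$. On $(0,a)$ this density is proportional to $x^{\alpha-1}e^{-2\beta x/\sigma^2}$. Its jump at $a$ gives $R=\sigma^2\pi(a-)/2=R(\alpha,\mu_*)$.

Given a loss, $X\to\mu_*$ in probability, while $W_J>\mu_JT$. This forces $\mu_J=\mu_*$ with probability tending to one, and leaves only $o(T)$ work elsewhere.

**Blind routing.** After a change of time scale, queue $i$ is a unit-speed queue with arrival rate $\lambda$ and patience $\mu_in$. It idles only when its work is zero. So (16) and (17) hold for it with $\kappa=0$ and $a=\mu_i$. Averaging the resulting constants $R(1,\mu_i)$ with weights $\mu_i$ gives the claim.

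**Knowledge.** We first prove that the feed has sublinear error. Fix $0<\delta<\mu_*$ and $M=10+2/(\delta\mu_*)$. Routing and admission do not depend on the arriving size. Chernoff bounds therefore give the following on $[-MT,0]$, outside a negligible event.

- Every request present has size at most $T^{2/3}$.
- In every subinterval, arriving work equals elapsed time up to $O(T^{2/3})$.
- In every subinterval and at every queue, the number of admitted requests equals their work up to $O(T^{2/3})$. The same holds for lost requests.

We work on this event, at times after $-(M-2)T$. Let $\mu_ib_i(t)$ count the lost requests sent to queue $i$ in $(t-T,t]$, and put $b=\max_ib_i$. Then
$$Q_i/\mu_i=V_i+b_i+O(T^{2/3}),\qquad V_i\le T+O(T^{2/3}),\qquad b\le2T/\mu_*.$$

Suppose $b(t)=b_l(t)>2\delta T/\mu_*$. Let $u\in(t-T,t]$ be the time of the latest lost arrival to queue $l$, so that $b_l(u)\ge b(t)$. We show that $b(u)>b(t)+\delta T$.

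Suppose not. At time $u$, queue $l$ had the smallest report and $V_l>T$. So every $V_i(u)$, and hence $Z(u)$, is at least $(1-\delta)T-O(T^{2/3})$. At any time with an idle server, $Z\le(1-\mu_*)T+O(T^{2/3})$. Without idleness, $Z$ can rise by only $O(T^{2/3})$. It follows that no server was idle during $[u-T,u]$. By (3), the work lost in that interval is at most
$$Z(u-T)-Z(u)+O(T^{2/3})\le\delta T+O(T^{2/3}).$$
This contradicts $\mu_lb_l(u)>2\delta T$.

The increase by $\delta T$ can be iterated backwards at most $2/(\delta\mu_*)$ times before violating $b\le2T/\mu_*$. Hence $b\le2\delta T/\mu_*$ on $[-2T,0]$, and all reports there have error at most $3\delta T/\mu_*$.

If $V_i(0)>0$, the last admission to queue $i$ occurred in $[-2T,0]$. Just after it, $V_i$ exceeded any other wait by at most $7\delta T/\mu_*$. Since then $V_i$ has fallen at unit rate, and no other wait has fallen faster. Therefore
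$$\max_iV_i-\min_iV_i\le7\delta T/\mu_*$$
at time zero, outside a negligible event.

Since $\delta$ is arbitrary, for each $\varepsilon>0$ the events $\{\iota>0,\ X>\varepsilon\}$, $\{V>T,\ X<1-\varepsilon\}$ and $\{X>1+\varepsilon\}$ are negligible. Equation (11) gives $p=O(1/n)$, and then (16) with $\kappa=0$ and $a=1$. By (17), $Tp\to R(1,1)$. This limit is positive, so the negligible events remain unlikely given a loss. Thus, given a loss, $V_i/T\to1$ for every $i$.

**Ordering.** By (2), $R(\alpha,a)$ is strictly increasing in $\alpha$, and $R(1,a)$ is strictly decreasing in $a$. Therefore
$$R(1,1)<\sum_i\mu_iR(1,\mu_i)\le R(1,\mu_*)<R(\alpha,\mu_*).$$
At $\beta=0$ we have $R(\alpha,a)=\alpha\sigma^2/(2a)$, which gives the stated ratio. ∎
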